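# Polynomial and First-Order Guarantees for SMC-Guided Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Monte Carlo (SMC) guides a pretrained diffusion model by reweighting and resampling $M$ reverse trajectories. Strasman et al. (2026) bound the total error of this sampler by passing through its infinite-particle limit. Their constants contain the inverse $D$ of the total guidance weight, which is typically exponential in the number of selection steps, and their discretization term has order $\sqrt h$. We improve both features. We prove a joint bound on particle, initialization, discretization, score and potential errors that needs no stability of the learned model. Beyond the stability constant of the ideal model, $D$ enters only through $\log D$ and through a factor $\min\{M,D\}$ multiplying the *squared* model error. This factor is sharp for Feynman–Kac models. We also prove that the Euler transition kernels are first-order accurate in Hellinger distance, with a constant linear in the dimension. For data of finite Fisher information, the discretization term becomes $O(h)$ on noise schedules graded with any exponent larger than two, and this threshold cannot be lowered.

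## 1 Introduction

Diffusion models generate samples by approximately reversing a noising process (Song et al., 2021). Many applications call for a tilted law $\pi^\star\propto G\,\pi_{\rm data}$, where $G$ is a likelihood or a reward. SMC targets this law without retraining: particles move along the learned reverse dynamics and are resampled according to intermediate potentials (Trippe et al., 2023; Wu et al., 2023; Cardoso et al., 2024).

Such a sampler uses finitely many particles, and its initial law, score, integrator and potentials are all approximate. Theorem 3.6 of Strasman et al. (2026) accounts for these effects together. It bounds the error by constant multiples of $M^{-1/2}$, of the initialization error, of $\sqrt h$, and of the score and potential errors.

Their proof bounds the bias of the infinite-particle limit separately, using Harris contraction of the learned dynamics. It requires a dissipative learned score and inverse-moment conditions on the particles. Its constants involve minorization bounds that decay exponentially with the dimension, as well as the inverse total weight $D$, which is the cost that SMC is meant to avoid. We ask whether polynomial constants are possible, and whether $\sqrt h$ is the right order.

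**Contributions.**

- **A polynomial joint guarantee.** Theorem 3.2 propagates all errors through the ideal flow alone and allows any measurable learned score. For a stable ideal flow, the required budget is polynomial in the dimension, the number of selection steps and $\log D$ (Corollary 3.3). No argument that separately bounds the infinite-particle bias can give this: we construct a sampler whose error tends to zero with polynomially many particles and exceeds $1/2$ with infinitely many.

- **First-order discretization error.** Proposition 3.1 gives an $O(h)$ Hellinger bound for the transition kernels under guided initial laws. Theorem 3.4 then strengthens the $L_p$ bound of Strasman et al. It removes their dissipativity, step-size and particle-integrability conditions. It replaces $\sqrt h$ by $h$ for graded schedules, and for every schedule when the data law is a Gaussian convolution.

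- **Matching lower bounds.** Proposition 3.5 shows that the factor $\min\{M,D\}$, the order $h$ and the grading threshold cannot be improved.

## 2 Guided diffusion sampling with SMC

We study Algorithm 1 of Strasman et al. (2026). Write $\mu[f]=\int f\,d\mu$, $V(x)=|x|^2$, $\|\psi\|_{V,\infty}=\sup|\psi|/(1+V)$ and $\|\mu\|_V=|\mu|[1+V]$. The Hellinger distance is defined by $d_{\rm H}(\mu,\mu')^2=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$.

### 2.1 The score-based prior

**Noising process.** Fix $\alpha\ge0$ and a schedule $\beta$, continuous on $[0,T]$ and positive on $(0,T]$. We index the process by its *level* $u(t)=\int_0^t\beta$, and set $U=u(T)$. In this clock, on $\mathbb R^d$,
$$dX_u=-\alpha X_u\,du+\sqrt2\,dW_u,\qquad X_0\sim\pi_{\rm data}.$$
Given $X_0$, the law of $X_u$ is $\mathcal N(m_uX_0,\sigma_u^2I)$, where $m_u=\mathrm e^{-\alpha u}$ and $\sigma_u^2=2\int_0^u m_v^2\,dv$. Let $p_u$ be the density of $X_u$ and $s_u=\nabla\log p_u$. A schedule is *graded with exponent $\kappa$* if $u(t)=U(t/T)^\kappa$.

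**Numerical scheme.** There are $N$ selection steps, each followed by $J$ Euler steps. Put $h=T/(NJ)$, $u_n=u(T-nh)$ and $\Delta_n=u_n-u_{n+1}$. With a measurable learned score $\hat s_n$, step $n$ is
$$x\mapsto x+\Delta_n\big(\alpha x+2\hat s_n(x)\big)+\sqrt{2\Delta_n}\,\xi_n,\qquad \xi_n\sim\mathcal N(0,I).$$

Block $k\in\{1,\dots,N\}$ consists of the steps $(k-1)J\le n<kJ$. It runs from level $b_k=u_{(k-1)J}$ down to $a_k=u_{kJ}$. Its length is $\ell_k=b_k-a_k$ and its largest step is $\bar\Delta_k$. Let $\hat Q_k$ be the composition of its Euler steps, and let $Q_k$ be the conditional law of $X_{a_k}$ given $X_{b_k}$.

### 2.2 Ideal and implemented Feynman–Kac models

**Assumption 2.1 (Potentials).** The ideal potentials $g_k$ and the implemented potentials $\hat g_k$, $0\le k<N$, are positive and bounded.

**Assumption 2.2 (Data).** The density $p_0$ is positive and $C^2$, with finite Fisher information and finite fourth moment.

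**Ideal flow.** Rescaling a potential does not affect selection. We therefore normalize successively so that $\phi_k[g_k]=\phi_k[\hat g_k]=1$, where
$$\phi_0=p_U,\qquad \nu_k=g_{k-1}\phi_{k-1},\qquad \phi_k=\nu_kQ_k.$$
The target is $\pi^\star=\phi_N$. Set $K_k=g_{k-1}Q_k$ and $\hat K_k=\hat g_{k-1}\hat Q_k$. Write $K_{k:l}=K_{k+1}\cdots K_l$ with $K_{k:k}=\mathrm{Id}$, and similarly for other kernels. Define
$$D=\prod_{k<N}\max\{\|g_k\|_\infty,\|\hat g_k\|_\infty\},\qquad c=\max_{0\le k\le l\le N}\|K_{k:l}1\|_\infty .$$
Then $1\le c\le D$, and by induction $\nu_k\le Dp_{b_k}$. The number $c$ is a standard stability constant of the ideal model. It can stay bounded while $D$ grows exponentially in $N$.

**Particle system.** Draw $M$ independent particles from a reference law $\pi_\infty$. At step $k$, each of $M$ children independently picks a parent with probability proportional to $\hat g_{k-1}$, and then moves by $\hat Q_k$. The empirical measure of the children $X_k^1,\dots,X_k^M$ is $\phi_k^M$.

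**Local errors.** Let $\mathbb E_k$ refer to the exact reverse dynamics started from $\nu_k$ at level $b_k$. The score and potential errors of Strasman et al. are
$$(\varepsilon_k^{\rm score})^2=\sum_{n=(k-1)J}^{kJ-1}\Delta_n\,\mathbb E_k\big|(\hat s_n-s_{u_n})(X_{u_n})\big|^2,\qquad \varepsilon_k^{\rm pot}=\|\hat g_{k-1}-g_{k-1}\|_{L_2(\phi_{k-1})}.$$
We also use
$$\mathsf H_0=d_{\rm H}(p_U,\pi_\infty),\qquad \mathsf H_k=d_{\rm H}(\phi_{k-1}\otimes K_k,\phi_{k-1}\otimes\hat K_k),\qquad \mathsf H=\sum_{k=0}^N\mathsf H_k .$$
The triangle inequality gives $\mathsf H_k\le \mathsf H_k^{\rm SGM}+\mathsf H_k^{\rm pot}$ for $k\ge1$, where
$$\mathsf H_k^{\rm SGM}=d_{\rm H}(\nu_k\otimes Q_k,\nu_k\otimes\hat Q_k),\qquad \mathsf H_k^{\rm pot}=\big\|\sqrt{\hat g_{k-1}}-\sqrt{g_{k-1}}\big\|_{L_2(\phi_{k-1})}.$$

## 3 Error propagation in diffusion-based SMC

### 3.1 First-order accuracy of the proposals

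Selection changes the law from which each block starts. A bound on the marginals of the unguided sampler is therefore not enough, and we must compare transition kernels. Define
$$\mathfrak d=d+\log D+\alpha\max_k\nu_k[V],\qquad I^\star=\pi^\star\big[|\nabla\log p_0|^2\big].$$
Both are finite under Assumptions 2.1 and 2.2.

**Proposition 3.1 (Proposal error).** *Suppose that Assumptions 2.1 and 2.2 hold. Below, $C$ depends only on an upper bound for $\alpha\max_k\ell_k$, and also on $\kappa$ in (ii).*

*(i) For every schedule and every $k<N$,*
$$\mathsf H_k^{\rm SGM}\le C\Big(\frac{\mathfrak d\,\bar\Delta_k}{\min\{a_k,\ell_k\}}+\varepsilon_k^{\rm score}\Big).$$
*If $\pi_{\rm data}=\mu*\mathcal N(0,\sigma_{u_*}^2I)$ for some law $\mu$ and some $u_*>0$, this holds for all $k\le N$, with $a_k+u_*$ in place of $a_k$.*

*(ii) For a graded schedule with $\kappa>2$ and every $k\le N$,*
$$\mathsf H_k^{\rm SGM}\le C\Big(\frac{\mathfrak d+\mathbf 1_{k=N}\,\ell_NI^\star}{J}+\varepsilon_k^{\rm score}\Big).$$

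*(iii) For every schedule, $\mathsf H_N^{\rm SGM}\le o(\sqrt h)+C\varepsilon_N^{\rm score}$ as $J\to\infty$, where the first term does not depend on the learned score.*

The proof is in Appendix B. On path space, the Euler error is driven by a martingale of size $\sqrt h$. We show that its conditional expectation given the two endpoints has size $h$, and that the nonlinear remainder also has size $h$.

### 3.2 Joint particle and approximation errors

For a test function $\psi$, put $\bar\psi=\psi-\pi^\star[\psi]$ and
$$\Gamma_k=\|K_{k:N}\bar\psi\|_{L_2(\phi_k)}.$$
Cauchy–Schwarz gives $\Gamma_k^2\le c\operatorname{Var}_{\pi^\star}(\psi)$.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and that $28\sqrt c\,\mathsf H\le1$. For every $M\ge1$ and every bounded $\psi$,*
$$
\begin{aligned}
\mathbb E\big|\phi_N^M[\psi]-\pi^\star[\psi]\big|\le{}& 5\Big(\frac1M\sum_{k=0}^N\Gamma_k^2\Big)^{1/2}+14\sum_{k=0}^N\Gamma_k\mathsf H_k\\
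&+\operatorname{osc}(\psi)\Big(24\min\{M,D\}\,\mathsf H^2+2N\mathrm e^{-M/(300cN)}\Big).
\end{aligned}\tag{1}
$$
*This holds for arbitrary initial laws and Markov kernels $Q_k,\hat Q_k$ on standard Borel spaces. For the diffusion sampler, if Assumption 2.2 holds, the schedule is graded with $\kappa>2$, and $N\ge\alpha U$, then*
$$\mathsf H_k\le \mathsf H_k^{\rm pot}+C_\kappa\Big(\varepsilon_k^{\rm score}+\frac{\mathfrak d+\mathbf 1_{k=N}\,\ell_NI^\star}{J}\Big),\qquad 1\le k\le N,\tag{2}$$
*where $C_\kappa$ depends only on $\kappa$.*

*Sketch of proof.* We split $\hat K_k$ into a part dominated by $(1+\mathsf H_k/\mathsf H)K_k$ and a remainder. The dominated parts inherit the stability of the ideal model, and the remainders have total mass $O(\mathsf H^2)$. The probability that any particle uses a remainder, while the estimated normalizer stays near one, is $O(M\mathsf H^2)$. The expected weight of all descendants of such particles is $O(D\mathsf H^2)$. We use the smaller of these two bounds. Appendix C gives the full proof. ∎

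**Corollary 3.3 (Polynomial complexity).** *In the setting of (2), let $\operatorname{osc}(\psi)\le1$ and $\delta\in(0,1)$. There are a universal constant $C_0$ and a constant $C'_\kappa$ such that $\mathbb E|\phi_N^M[\psi]-\pi^\star[\psi]|\le\delta$ whenever*
$$M=\Big\lceil \frac{C_0\,cN\log(2N)}{\delta^2}\Big\rceil,\qquad \mathsf H_0+\sum_{k=1}^N\big(\mathsf H_k^{\rm pot}+\varepsilon_k^{\rm score}\big)+\frac{N\mathfrak d+\ell_NI^\star}{J}\le\frac1{C'_\kappa}\sqrt{\frac\delta M}.$$

*Proof.* For $C'_\kappa$ large, (2) gives $\mathsf H\le\frac1{10}\sqrt{\delta/M}$. For $C_0$ large, it follows that $28\sqrt c\,\mathsf H\le\delta$. Since $\Gamma_k^2\le c/4$, each of the four terms in (1) is then at most $\delta/4$. ∎

The next result has the form of Theorem 3.6 of Strasman et al. It covers every $L_p$ norm and test functions of quadratic growth, without tracking constants.

**Theorem 3.4.** *Fix $N$ and $p\ge1$. Suppose that Assumptions 2.1 and 2.2 hold, that $\pi_\infty[V^{2p}]<\infty$, and that $|\hat s_n|^2\le L(1+V)$ for all $n$. Then*
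$$\big\|\phi_N^M[\psi]-\pi^\star[\psi]\big\|_{L_p}\le C\|\psi\|_{V,\infty}\Big(\frac1{\sqrt M}+\|p_U-\pi_\infty\|_V+\mathsf r(h)+\sum_{k=1}^N(\varepsilon_k^{\rm score}+\varepsilon_k^{\rm pot})\Big).$$
*The constant $C$ does not depend on $M$, $J$ or $\psi$, and depends on the learned score only through $L$. One may take $\mathsf r(h)=h$ in either of the following cases:*

- *the schedule is graded with $\kappa>2$;*
- *$\pi_{\rm data}$ is a convolution with a nondegenerate Gaussian, for example a finite mixture of nondegenerate Gaussians.*

*In all other cases one may take $\mathsf r(h)=o(\sqrt h)$.*

The proof is in Appendix D.

### 3.3 Interpretation and sharpness

The sum $\sum_k\Gamma_k^2$ is the asymptotic variance of the particle system run with the ideal model (Del Moral, 2004, Chapter 9). The first term of (1) is thus five times the ideal asymptotic standard error, and the same coefficients weight the local model errors.

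These coefficients also reflect forgetting. Let $(x_k)$ follow the ideal Feynman–Kac path law. Then $x_k$ has law $(K_{k:N}1)\phi_k$ and $K_{k:N}\bar\psi=K_{k:N}1\cdot\mathbb E[\bar\psi(x_N)\mid x_k]$. Hence
$$\Gamma_k^2\le c\operatorname{Var}\big(\mathbb E[\psi(x_N)\mid x_k]\big).$$

**Proposition 3.5 (Lower bounds).**

*(a) For every $N$ and $\vartheta\in(0,1)$, there is a two-state model with $c=2$, $D=2^N$ and $\vartheta\le\mathsf H^2\le2\vartheta$, and an indicator $\psi$ with all $\Gamma_k=0$, such that for every $M$,*
$$\mathbb E|\phi_N^M[\psi]-\pi^\star[\psi]|\ge\tfrac1{24}\min\big\{1,\vartheta\min\{M,D\}\big\}.$$

*(b) For all large $N$, there is a one-dimensional diffusion sampler with Gaussian data, exact initialization and potentials, a dissipative learned score, $c\le3$ and $\varepsilon_k^{\rm score}\le\mathrm e^{-N/50}$, with the following property. For an indicator $\psi$ and any $J\ge N^4$, the mean absolute error is $O(N^{-1/2})$ at $M=N^2$, and its limit as $M\to\infty$ exceeds $1/2$.*

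*(c) Let $d=\alpha=1$ and $\pi_{\rm data}=\pi_\infty=\mathcal N(0,1)$, with the exact score and constant potentials. For every schedule with $\max_n\Delta_n\le1/2$,*
$$\mathbb E\phi_N^M[V]-\pi^\star[V]\ge\mathrm e^{-4U}U^2h/T.$$

*(d) There is a density on $\mathbb R$ satisfying Assumption 2.2 with the following property. Suppose that the potentials are constant and that $u(h)\asymp h^\kappa$ as $h\to0$. Then, for infinitely many $J$ and for every learned score, initial law and $M$,*
$$\sup_{|\psi|\le1}\mathbb E|\phi_N^M[\psi]-\pi^\star[\psi]|\ge C^{-1}h^{\kappa/2}\log^{-3/2}(1/h).$$

The proof is in Appendix E. In (b), any bound that contains the infinite-particle bias, including that of Strasman et al., exceeds $1/2$ for every $M$. Part (d) rules out first order when $\kappa<2$. It also shows that when $\beta(0)>0$, the exponent $1/2$ cannot be raised under Assumption 2.2 alone.

## 4 Discussion

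A moderate population protects the sampler from rare defects of the learned model, because no particle reaches them. A much larger population can find these defects and amplify them through selection. Theorem 3.2 quantifies this trade-off. Since (1) holds on general state spaces, it also covers potentials that depend on past positions, by taking the path as the state.

Three limitations remain. The constant $c$ can be as large as $D$ for poorly designed guidance. The bounds need many Euler steps per selection step, so they do not address resampling after every step. Finally, we do not decide whether first order holds at $\kappa=2$.

## Appendix A. Additional discussion

### A.1 The inverse-moment assumption

Assumption D.2 of Strasman et al. requires, among other things, that $1/\phi_{N-1}^M[\hat g_{N-1}]$ lie in $L_{2p}$ for every $M\ge1$. This can fail for a Gaussian potential. Take the dynamics of Proposition 3.5(c), with $\hat g_{N-1}(x)\propto\mathrm e^{-x^2/2}$ and $M=1$. The particle $X$ is centered Gaussian with variance at least one (Appendix E), so $\mathbb E\,\mathrm e^{pX^2}=\infty$. Theorem 3.4 covers this case.

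### A.2 Related work

**Particle bounds.** Constants like $c$ appear in Schweizer (2012). Zhu and Lu (2026) and Golowich et al. (2026) prove polynomial particle bounds for approximate value functions. Their target is a tilt of the simulated model, so kernel error does not arise. Our use of Freedman's inequality for normalizers parallels that of Golowich et al. Zhu et al. (2026) show that multinomial resampling can require $M$ to grow linearly in $N$. Del Moral and Gerber (2026) obtain time-uniform perturbation bounds when the potentials provide confinement. Deterioration with a growing sample budget is known for Best-of-N under reward error (Huang et al., 2025). We are not aware of an earlier bound with the factor $\min\{M,D\}$.

**Discretization.** The martingale structure of the score underlies the path-space bounds of Benton et al. (2024) and Conforti et al. (2025), which have order $\sqrt h$ in Hellinger distance. Li and Yan (2024), Jain and Zhang (2025) and Jiao et al. (2025) obtain first order, up to logarithms, for the early-stopped output marginal of unguided samplers. Proposition 3.1 concerns transition kernels under guided laws, and needs neither early stopping nor logarithms of $h$. Giapitzakis et al. (2026) go beyond path-space bounds for score error.

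The use of the backward equation, with integration by parts near the terminal time, follows Bally and Talay (1996). Graded grids are classical for irregular terminal conditions (Gobet and Makhlouf, 2010), and polynomial noise grids are used in practice (Karras et al., 2022).

## Appendix B. Proposal error

Here $\|\cdot\|_q$ is the $L_q$ norm of a random variable, and $A:A'=\operatorname{tr}(A^\top A')$. We use the Burkholder–Davis–Gundy (BDG) inequalities for vector martingales, whose constants do not depend on the dimension.

### B.1 A projected Girsanov inequality

**Lemma B.1.** *Let $\mathsf m,\mathsf m'$ be continuous square-integrable martingales on $[0,\ell]$ starting from zero. Suppose that the stochastic exponential $\hat L=\mathcal E(\mathsf m+\mathsf m')$ is a martingale, and let $\hat{\mathbb P}=\hat L_\ell\mathbb P$. For every sub-$\sigma$-field $\mathcal G$,*
$$d_{\rm H}(\mathbb P|_{\mathcal G},\hat{\mathbb P}|_{\mathcal G})\le\|\mathbb E[\mathsf m_\ell\mid\mathcal G]\|_2+C\|\langle\mathsf m\rangle_\ell\|_2+C\|\mathsf m'_\ell\|_2,$$
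*where $C$ is universal.*

*Proof.* Put $\mathsf v=\|\langle\mathsf m\rangle_\ell\|_2$, $\mathsf w=\|\mathsf m'_\ell\|_2$ and $L=\mathcal E(\mathsf m)$. Let $\tau=\ell\wedge\inf\{r:|L_r-1|=1/2\}$, $L^*=\sup_{r\le\tau}|L_r-1|$ and $\tilde{\mathbb P}=L_\tau\mathbb P$. Since $L\le3/2$ up to $\tau$, BDG gives $\mathbb E(L^*)^4\le C\mathsf v^2$. Hence $\mathbb P(\tau<\ell)\le C\mathsf v^2$.

We have
$$L_\tau-1-\mathsf m_\ell=\int_0^\tau(L-1)\,d\mathsf m-(\mathsf m_\ell-\mathsf m_\tau).$$
Its second moment is at most $\mathbb E[((L^*)^2+\mathbf 1_{\tau<\ell})\langle\mathsf m\rangle_\ell]\le C\mathsf v^2$. Since $|\sqrt z-1|\le|z-1|$,
$$d_{\rm H}(\mathbb P|_{\mathcal G},\tilde{\mathbb P}|_{\mathcal G})\le\|\mathbb E[L_\tau-1\mid\mathcal G]\|_2\le\|\mathbb E[\mathsf m_\ell\mid\mathcal G]\|_2+C\mathsf v .$$

Next, $\log(L_\tau/\hat L_\tau)=-(\mathsf m'-\langle\mathsf m,\mathsf m'\rangle)_\tau+\frac12\langle\mathsf m'\rangle_\tau$. By Girsanov's theorem its $\tilde{\mathbb P}$-mean is $\frac12\tilde{\mathbb E}\langle\mathsf m'\rangle_\tau\le\mathsf w^2$. As $d_{\rm H}^2\le\mathrm{KL}$, we get $\|L_\tau^{1/2}-\hat L_\tau^{1/2}\|_2\le\mathsf w$. Optional stopping gives
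$$\|\hat L_\ell^{1/2}-\hat L_\tau^{1/2}\|_2^2\le2\,\mathbb E[\hat L_\tau\mathbf 1_{\tau<\ell}]\le2\Big(\mathsf w+\sqrt{\tfrac32\mathbb P(\tau<\ell)}\Big)^2 .$$
Thus $d_{\rm H}(\tilde{\mathbb P},\hat{\mathbb P})\le C(\mathsf v+\mathsf w)$. Restriction to $\mathcal G$ and the triangle inequality conclude. ∎

### B.2 The discretization martingale

Fix grid levels $0<a<b$ and a probability law $\nu\le Dp_b$. Let $\ell=b-a$, and let $\bar\Delta$ be the largest step in $[a,b]$. Constants may depend on an upper bound for $\alpha\ell$.

Let $\mathbb P_0$ be the law of $(X_u)_{u\le b}$, and set $\mathbb P=\frac{d\nu}{dp_b}(X_b)\,\mathbb P_0\le D\,\mathbb P_0$. For $r\in[0,\ell]$, write $u=b-r$ and $Y_r=X_u$. Let $(\mathcal F_r)$ be the filtration of $Y$, and abbreviate $\mathbb E^r=\mathbb E[\,\cdot\mid\mathcal F_r]$. The reweighting does not change conditional laws given $\mathcal F_r$. Time reversal (Haussmann and Pardoux, 1986) therefore gives, under $\mathbb P$,
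$$dY_r=\mu_r\,dr+\sqrt2\,dB_r,\qquad\mu_r=\alpha Y_r+2s_u(Y_r).$$

The Fokker–Planck equation yields $\partial_us=\alpha s+\nabla s\,(\alpha x+2s)+\Delta s$. Put $A_r=\alpha I+2\nabla s_u(Y_r)$. Itô's formula gives
$$d\big(\mathrm e^{\alpha r}s_u(Y_r)\big)=\sqrt2\,\mathrm e^{\alpha r}\nabla s_u(Y_r)\,dB_r,\qquad d\mu_r=\alpha^2Y_r\,dr+\sqrt2A_r\,dB_r.\tag{3}$$
With $\underline r$ the last grid time not exceeding $r$, define
$$f_r=-\int_{\underline r}^rA_v\,dB_v,\qquad\mathsf m_r=\int_0^rf_v\cdot dB_v,\qquad\lambda=\frac{\mathfrak d}{\min\{a,\ell\}}.$$

**Lemma B.2.** *For every data law,*
$$\|\mathbb E[\mathsf m_\ell\mid Y_0,Y_\ell]\|_2+\|\langle\mathsf m\rangle_\ell\|_2\le C\bar\Delta\lambda .$$
*Under Assumption 2.2 and for every $\gamma\in(0,1/2)$, the left side is also at most $C_\gamma\bar\Delta\lambda^{1-\gamma}\mathcal I^\gamma$, where $\mathcal I=\mathrm e^{2\alpha b}\,\mathbb E|s_0(X_0)|^2+\alpha d$.*

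*Proof.* We repeatedly use $\sigma_v^{-2}\le\alpha+1/(2v)$ and $\alpha\mathfrak d\le C\lambda$.

**Step 1: moments.** If $W'$ is a standard Brownian motion under $\mathbb P_0$, then
$$\mathbb E\exp\big(\tfrac14\sup_{v\le1}|W'_v|^2\big)\le DC^d.$$
Hence $\|\sup_{v\le1}|W'_v|\|_q\le C_q\sqrt{\mathfrak d}$ under $\mathbb P$. The same bound holds for any vector that is standard Gaussian under $\mathbb P_0$.

Let $\zeta_u=(m_uX_0-X_u)/\sigma_u^2$. Under $\mathbb P_0$, the process $X_u/m_u-X_0$ is a Brownian motion in the clock $\sigma_u^2/m_u^2$. By time inversion, $m_u\zeta_u$ is a Brownian motion in the clock $m_u^2/\sigma_u^2$. Consequently
$$\Big\|\sup_{a\le u\le b}|\zeta_u|\Big\|_q\le C_q\,\mathrm e^{\alpha\ell}\sigma_a^{-1}\sqrt{\mathfrak d}\le C_q\sqrt\lambda .$$
Differentiating the Gaussian convolution gives $s_u(Y_r)=\mathbb E^r\zeta_u$ and $\nabla s_u(Y_r)=\operatorname{Cov}(\zeta_u\mid\mathcal F_r)-\sigma_u^{-2}I$. Define
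$$S=\int_0^\ell\|A_r\|_F^2\,dr,\qquad\Lambda_r=\alpha+\lambda+2\sup_{v\le r}\big(\lambda_{\max}(\nabla s_{b-v}(Y_v))\big)_+ .$$
Doob's inequality bounds $\Lambda_\ell$ and $\sup_r|s_u(Y_r)|$. BDG applied to (3) then bounds $S$. For every finite $q$ we obtain
$$\|S\|_q+\|\Lambda_\ell\|_q\le C_q\lambda.\tag{4}$$

**Step 2: quadratic variation.** Let $f^*=\sup_r|f_r|\le2\sup_r|\int_0^rA\,dB|$. BDG and Hölder give $\|f^*S^{1/2}\|_2\le C\|S\|_2$. Let $w_r\le\bar\Delta$ be the time from $r$ to the next grid point. Integrating by parts on each step,
$$\langle\mathsf m\rangle_\ell=\int_0^\ell w_r\|A_r\|_F^2\,dr-2\int_0^\ell w_rf_r^\top A_r\,dB_r .$$
Hence $\|\langle\mathsf m\rangle_\ell\|_2\le C\bar\Delta\|S\|_2$.

**Step 3: duality.** It suffices to bound $\mathbb E[F\mathsf m_\ell]$ for bounded $F=F(Y_0,Y_\ell)$ with $\|F\|_2\le1$. Let
$$\Phi_r(x,y)=\mathbb E_{\mathbb P_0}[F(x,X_a)\mid X_u=y].$$
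For $r<\ell$, this function is smooth in $(r,y)$ and solves the backward Kolmogorov equation of $Y$. Let $Z_r$ and $\Theta_r$ be its gradient and Hessian in $y$, evaluated at $(Y_0,Y_r)$.

Put $\zeta'_r=(m_{u-a}X_a-X_u)/\sigma_{u-a}^2$. Differentiation gives
$$Z_r=\operatorname{Cov}(F,\zeta'_r\mid\mathcal F_r),\qquad\operatorname{Cov}(\zeta'_r\mid\mathcal F_r)=\nabla s_u(Y_r)+\sigma_{u-a}^{-2}I,\tag{5}$$
and $\|\Theta_r\|_F\le2\|F\|_\infty\mathbb E^r|\zeta'_r|^2$. So all moments of $Z_r$ and $\Theta_r$ are bounded on compact subsets of $[0,\ell)$, which justifies taking expectations below.

The backward equation and its gradient give
$$F=\mathbb E^0F+\sqrt2\int_0^\ell Z_r\cdot dB_r,\qquad dZ_r=-A_rZ_r\,dr+\sqrt2\,\Theta_r\,dB_r .$$
In particular, $\mathbb E\int_0^\ell|Z_r|^2dr\le1/2$ and $\mathbb E[F\mathsf m_\ell]=\sqrt2\int_0^\ell\mathbb E[Z_r\cdot f_r]\,dr$. By the product rule,
$$\mathbb E[Z_r\cdot f_r]=-\int_{\underline r}^r\mathbb E\big[f_v^\top A_vZ_v+\sqrt2\,\Theta_v:A_v\big]\,dv .$$
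Cauchy–Schwarz gives $\mathbb E\int_0^\ell|f_v^\top A_vZ_v|\,dv\le\|f^*S^{1/2}\|_2$. Therefore
$$|\mathbb E[F\mathsf m_\ell]|\le C\bar\Delta\Big(\|S\|_2+\int_0^\ell\big|\mathbb E[\Theta_r:A_r]\big|\,dr\Big).\tag{6}$$
We split the integral at $\ell'=\ell-1/(2\lambda)\ge\ell/2$.

**Step 4: an energy estimate on $[0,\ell']$.** On this interval $\sigma_{u-a}^{-2}\le\alpha+\lambda$, so (5) gives $|Z_r|^2\le\Lambda_r\mathbb E^rF^2$. Also $A_r\preceq\Lambda_rI$. The process $\Lambda$ is continuous, adapted, nondecreasing and at least $\lambda$. Itô's formula for $|Z|^2/\Lambda^2$ yields
$$2\,\mathbb E\int_0^{\ell'}\frac{\|\Theta_r\|_F^2}{\Lambda_r^2}\,dr\le\mathbb E\frac{|Z_{\ell'}|^2}{\Lambda_{\ell'}^2}+2\,\mathbb E\int_0^{\ell'}\frac{|Z_r|^2}{\Lambda_r}\,dr+2\,\mathbb E\int_0^{\ell'}\mathbb E^r[F^2]\,\frac{d\Lambda_r}{\Lambda_r^2}\le\frac4\lambda .$$
Here the last expectation equals $\mathbb E[F^2(\Lambda_0^{-1}-\Lambda_{\ell'}^{-1})]$, by optional projection. By Cauchy–Schwarz,
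$$\int_0^{\ell'}\mathbb E|\Theta_r:A_r|\,dr\le\sqrt{2/\lambda}\;\|\Lambda_\ell S^{1/2}\|_2.\tag{7}$$

**Step 5: integration by parts on $[\ell',\ell)$.** Given $Y_0=x$, the density of $Y_r$ is $\rho(y)\propto p_u(y)\,\mathcal N(x;m_ry,\sigma_r^2I)$. Its score is $\tilde s=s_u+\eta$, where $\eta=m_r(x-m_ry)/\sigma_r^2$. Viewing $A$ as a function of $y$, put
$$\Xi_r=\rho^{-1}\sum_{i,j}\partial_i\partial_j(A_{ij}\rho)=2\Delta\operatorname{div}s_u+4\,\tilde s\cdot\nabla\operatorname{div}s_u+A:(\nabla\tilde s+\tilde s\tilde s^\top),$$
evaluated at $(Y_0,Y_r)$.

We can write $s_u(y)=\mathbb E[\chi\mid X_u=y]-c_\chi y$ in two ways:
$$(\chi,c_\chi)=(m_uX_0/\sigma_u^2,\ \sigma_u^{-2}),\qquad\text{or, under Assumption 2.2,}\qquad(\chi,c_\chi)=(s_0(X_0)/m_u,\ 0).$$
The law of $X_0$ given $X_u=y$ is an exponential family in $y$, so derivatives in $y$ are joint cumulants with $\zeta=\zeta_u$. With bars denoting conditional centering,
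$$
\begin{aligned}
\nabla s_u&=\mathbb E^r[\bar\chi\bar\zeta^\top]-c_\chi I,\qquad\nabla\operatorname{div}s_u=\mathbb E^r[(\bar\chi\cdot\bar\zeta)\bar\zeta],\\
\Delta\operatorname{div}s_u&=\mathbb E^r[(\bar\chi\cdot\bar\zeta)|\bar\zeta|^2]-\mathbb E^r[\bar\chi\cdot\bar\zeta]\,\mathbb E^r|\bar\zeta|^2-2\,\mathbb E^r[\bar\chi\bar\zeta^\top]:\mathbb E^r[\bar\zeta\bar\zeta^\top].
\end{aligned}
$$

Let $\mathsf x=(\mathbb E^r|\bar\chi|^2)^{1/2}$ and $\mathsf z=(\mathbb E^r|\zeta|^6)^{1/6}+|\eta|+\sqrt\lambda$. Since $r\ge\ell/2$, Step 1 gives $\|\mathsf z\|_q\le C_q\sqrt\lambda$. We have $|\tilde s|\le\mathsf z$ and $\|A\|_{\rm op}\le\alpha+2c_\chi+2\mathsf x\mathsf z$. The nuclear norm of $\nabla\tilde s$ is at most $\mathbb E^r|\zeta|^2+d\sigma_u^{-2}+d\sigma_r^{-2}\le C\mathsf z^2$. It follows that
$$|\Xi_r|\le C\big(\mathsf x\mathsf z^3+(\alpha+c_\chi)\mathsf z^2\big).\tag{8}$$

The first choice of $\chi$ has $\mathsf x\le\mathsf z$ and $c_\chi\le C\lambda$, so $\|\Xi_r\|_q\le C_q\lambda^2$. These bounds also show that the vector fields $\rho A\nabla\Phi_r$ and $\Phi_r\operatorname{div}(A\rho)$, and their divergences, are integrable for $\nu$-almost every $x$. Two integrations by parts give $\mathbb E[\Theta_r:A_r]=\mathbb E[F\,\Xi_r]$, which is at most $\|\Xi_r\|_2$ in absolute value.

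**Step 6: conclusion.** By Step 2, (6), (7) and Step 5, the quantity in the lemma is at most
$$C\bar\Delta\lambda\Big(\Big\|\frac S\lambda\Big\|_2+\Big\|\frac{\Lambda_\ell S^{1/2}}{\lambda^{3/2}}\Big\|_2+\sup_{\ell'\le r<\ell}\Big\|\frac{\Xi_r}{\lambda^2}\Big\|_2\Big).$$
Let $R$ be the absolute value of any of these three variables. By (4) and Step 5, $\|R\|_q\le C_q$ for every $q$. This proves the first claim.

Under Assumption 2.2, the identity (3) and Jensen's inequality give
$$\mathbb ES\le C\big(\alpha d+\mathbb E|s_a(X_a)|^2\big)\le C\mathcal I.\tag{9}$$
The second choice of $\chi$ in (8) gives $|\Xi_r|\le C(\mathsf x+\sqrt\alpha)\mathsf z^3$, with $\mathbb E\mathsf x^2\le\mathcal I$. In each case, therefore, $R\le R_1R_2$ with $\|R_1\|_2^2\le C\mathcal I/\lambda$ and $\|R_2\|_q\le C_q$. Here $R_1=(S/\lambda)^{1/2}$ for the first two variables, and $R_1=(\mathsf x+\sqrt\alpha)/\sqrt\lambda$ for the third.

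Apply Hölder's inequality to $R\le R_1^{2\gamma}(R_2^{2\gamma}R^{1-2\gamma})$, with the first factor in $L_{1/\gamma}$. This gives $\|R\|_2\le C_\gamma(\mathcal I/\lambda)^\gamma$ and proves the second claim. ∎

### B.3 Proof of Proposition 3.1

Use the notation above on block $k$, with $\nu=\nu_k$. Given the starting point, both the exact reverse path and the continuous Euler interpolation have laws equivalent to that of $\sqrt2$ times a Brownian motion. For the Euler path this is the Cameron–Martin theorem, applied step by step. For the exact path it follows from $p_{a_k}>0$ and the reversibility of Brownian motion under Lebesgue measure.

By Girsanov's theorem and (3), the density of the Euler path law with respect to the exact one is thus $\mathcal E(\int(f+f')\cdot dB)$, where on step $n$
$$f'_r=\sqrt2\,(\hat s_n-s_{u_n})(Y_{\underline r})-\frac{\alpha^2}{\sqrt2}\int_{\underline r}^rY_v\,dv .$$
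We have $Y_0=m_rY_r+\sigma_r\xi$, with $\xi$ standard Gaussian under $\mathbb P_0$. Step 1 then gives $\alpha\,\mathbb E|Y_r|^2\le C\mathfrak d$. Hence
$$\Big(\mathbb E\int_0^{\ell_k}|f'_r|^2dr\Big)^{1/2}\le C\big(\varepsilon_k^{\rm score}+\mathfrak d\,\bar\Delta_k/\ell_k\big).$$

Choose a positive grid level $v\in[a_k,b_k]$, and partition $[v,b_k]$ into intervals with grid endpoints. Apply Lemma B.1 with the following choices:

- $\mathsf m$ is the part of $\int f\cdot dB$ accumulated above level $v$;
- $\mathsf m'$ is the rest of $\int(f+f')\cdot dB$;
- $\mathcal G$ is generated by the positions at the partition points and at $a_k$.

By the Markov property, conditioning one piece of $\mathsf m$ on $\mathcal G$ amounts to conditioning on its own two endpoints. The law at the top $b$ of each piece is at most $Dp_b$, so Lemma B.2 applies to it. For $\gamma\in[0,1/2)$ we obtain
$$\mathsf H_k^{\rm SGM}\le C_\gamma\Big(\varepsilon_k^{\rm score}+\frac{\mathfrak d\,\bar\Delta_k}{\ell_k}+\sqrt{\bar\Delta_{<v}\,\omega(v)}+\sum_{\rm pieces}\bar\Delta\,\lambda^{1-\gamma}\mathcal I^\gamma\Big).\tag{10}$$
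Here $\bar\Delta_{<v}$ is the largest step in $[a_k,v]$, and $\omega(v)$ is the integral of $\mathbb E\|A\|_F^2$ over these levels.

In the last block, $X_0\sim\pi^\star$ under $\mathbb P$. So $\mathcal I\le C\mathcal I_*$ on every piece, where $\mathcal I_*=I^\star+\alpha d$. Letting $a\downarrow0$ in (9) gives $\omega(b_N)\le C\mathcal I_*$. In particular, $\omega(v)\to0$ as $v\to0$.

**(i)** Take $v=a_k$, one piece and $\gamma=0$. If $\pi_{\rm data}=\mu*\mathcal N(0,\sigma_{u_*}^2I)$, then $\pi_{\rm data}$ is the level-$u_*$ marginal of the noising process started from $X'/m_{u_*}$, with $X'\sim\mu$. The same argument applies after shifting all levels by $u_*$.

**(ii)** A graded schedule satisfies $\bar\Delta_k\le\kappa\ell_k/J$ for all $k$, and $\ell_k\le2^\kappa a_k$ for $k<N$. Part (i) thus settles $k<N$.

The levels of the last block are $v_j=\ell_N(j/J)^\kappa$. Take $v=v_1$ and $\gamma\in(1/\kappa,1/2)$. If $J\ge2$, use the partition indices $1,2,4,\dots,2^{\lfloor\log_2J\rfloor-1},J$. If $J=1$, there are no pieces. A piece with lower index $j$ has upper index in $[2j,4j)$, so on it $\lambda=\mathfrak d/v_j$ and $\bar\Delta\le Cv_j/j$. Since $\kappa\gamma>1$, the sum in (10) is at most
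$$C\,\mathfrak d^{1-\gamma}(\ell_N\mathcal I_*)^\gamma J^{-\kappa\gamma}\sum_{i:\,2^i\le J}2^{i(\kappa\gamma-1)}\le C\,\frac{\mathfrak d+\ell_N\mathcal I_*}J .$$
The square-root term is at most $C(\ell_N\mathcal I_*)^{1/2}J^{-\kappa/2}$, which obeys the same bound. Finally, $\ell_N\mathcal I_*\le\ell_NI^\star+C\mathfrak d$.

**(iii)** All steps are at most $\|\beta\|_\infty h$. For small $h$, choose a grid level $v\in[h^{1/4},2h^{1/4}]$, one piece and $\gamma=0$. The discretization terms in (10) are then
$$O\big(h^{3/4}+\sqrt{h\,\omega(2h^{1/4})}\big)=o(\sqrt h).\qquad∎$$

## Appendix C. Proof of Theorem 3.2

A graded schedule with $N\ge\alpha U$ has $\alpha\ell_k\le\kappa$. So (2) follows from Proposition 3.1(ii), and it remains to prove (1).

Add a time $-1$ with a single state. Set $K_0=\phi_0$ and $\hat K_0=\pi_\infty$, and let every measure at time $-1$ be the unit mass.

**Trimmed kernels.** Let $\eta_k=\mathsf H_k/\mathsf H$, with $\eta_k=0$ if $\mathsf H_k=0$. Define
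$$\tilde K_k=\hat K_k\wedge(1+\eta_k)K_k,\qquad\tilde\gamma_k=\tilde K_0\cdots\tilde K_k .$$
Since $\sum_k\eta_k\le1$, we have $\tilde K_{k:l}\le\mathrm eK_{k:l}$ and $\tilde\gamma_k\le\mathrm e\phi_k$.

Let $q,\hat q,\tilde q$ be densities of $K_k,\hat K_k,\tilde K_k$ with respect to $K_k+\hat K_k$. The value $\tilde q$ lies between $q$ and $\hat q$, and is at most $2q$. Together with Young's inequality, this gives
$$|\tilde q-q|\le(1+\sqrt2)\sqrt q\,\big|\sqrt{\hat q}-\sqrt q\big|,\qquad\hat q-\tilde q\le(1+\eta_k^{-1})\big(\sqrt{\hat q}-\sqrt q\big)^2,$$
the latter when $\eta_k>0$. Integrate, using Cauchy–Schwarz and $\mathrm e(1+\sqrt2)<7$, to get
$$\tilde\gamma_{k-1}\big[|\tilde K_k-K_k|\,|f|\big]\le7\,\mathsf H_k\|f\|_{L_2(\phi_k)},\qquad\tilde\gamma_{k-1}\big[(\hat K_k-\tilde K_k)1\big]\le6\,\mathsf H_k\mathsf H.\tag{11}$$
If $\mathsf H_k=0$, both left sides vanish.

We have $\tilde\gamma_l-\phi_l=\sum_{k=0}^l\tilde\gamma_{k-1}(\tilde K_k-K_k)K_{k:l}$ and $\phi_k[(K_{k:l}1)^2]\le c$. Therefore
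$$|\tilde\gamma_l[1]-1|\le7\sqrt c\,\mathsf H\le1/4.\tag{12}$$

**Marked particles.** We attach marks that do not affect the algorithm. The state at time $-1$ is *good*. A child at $y$ of a good parent at $x$ is good with probability $\tilde q(x,y)/\hat q(x,y)$, using an independent coin. All other children are *bad*. Let $\mathcal F_k$ be generated by the marked system up to step $k$. Define
$$Z_k=\prod_{j=0}^{k-1}\phi_j^M[\hat g_j],\qquad\tilde\gamma_k^M=\frac{Z_k}M\sum_{i\ \rm good}\delta_{X_k^i},\qquad B_k=Z_k-\tilde\gamma_k^M[1].$$
The variable $Z_k$ is $\mathcal F_{k-1}$-measurable. Given $\mathcal F_{k-1}$, the marked children are i.i.d., and
$$\mathbb E\big[\tilde\gamma_k^M[f]\mid\mathcal F_{k-1}\big]=\tilde\gamma_{k-1}^M[\tilde K_kf].$$
Thus $\mathbb E\tilde\gamma_k^M=\tilde\gamma_k$. Moreover, $\Sigma_k^l=\tilde\gamma_k^M[\tilde K_{k:l}1]$ is a martingale in $k$, starting from $\Sigma_{-1}^l=\tilde\gamma_l[1]$.

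Define the $\mathcal F_{k-1}$-measurable variables
$$\bar B_k=\mathbb E[B_k\mid\mathcal F_{k-1}]=Z_k-\Sigma_{k-1}^k,\qquad n_k=\tilde\gamma_{k-1}^M\big[(\hat K_k-\tilde K_k)1\big].$$
Separating bad parents from good ones, and using (11), we get
$$\bar B_0=n_0,\qquad\bar B_k\le\|\hat g_{k-1}\|_\infty B_{k-1}+n_k,\qquad\sum_{k=0}^N\mathbb En_k\le6\,\mathsf H^2.\tag{13}$$

**Control of the normalizers.** Let $\Omega_k\in\mathcal F_{k-1}$ be the event on which both of the following hold:

- $|\Sigma_j^l-1|\le1/2$ for all $j<k$ and $j<l\le N$;
- $\bar B_j\le1/2$ for all $j\le k$.

These events decrease in $k$, and $\Omega_0$ is certain by (12). On $\Omega_k$ we have $1/2\le Z_k\le2$.

Freedman's inequality (1975) concerns a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$. It states that the absolute value of this martingale reaches $t$ with probability at most $2\exp(-t^2/(2v+2bt/3))$.

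For each $l\in\{1,\dots,N\}$, apply it to $\sum_{k=0}^{l-1}\mathbf 1_{\Omega_k}(\Sigma_k^l-\Sigma_{k-1}^l)$, revealing one particle at a time. On $\Omega_k$, each particle contributes a value in $[0,2\mathrm ec/M]$ to $\Sigma_k^l$. The conditional variance of step $k$ is therefore at most $(2\mathrm ec/M)\Sigma_{k-1}^l\le3\mathrm ec/M$. Take $t=1/4$, $b=2\mathrm ec/M$ and $v=3\mathrm ecN/M$.

Let $\mathcal B$ be the event that $\Omega_k$ holds and $\bar B_{k+1}>1/2$ for some $k<N$. If $\Omega_N$ fails, consider the last $k$ for which $\Omega_k$ holds. By (12), either one of the martingales above reaches $1/4$ in absolute value, or $\mathcal B$ occurs. Hence
$$\mathbb P(\Omega_N^c)\le2N\mathrm e^{-M/(300cN)}+\mathbb P(\mathcal B).\tag{14}$$

**Control of the bad particles.** We claim that
$$\mathbb P(\mathcal B)+\mathbb E\big[\mathbf 1_{\Omega_N}B_N/Z_N\big]\le24\min\{M,D\}\,\mathsf H^2.\tag{15}$$

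For the bound with $M$, note that a given child at step $k$ is a bad child of a good parent with conditional probability $n_k/Z_k$. By (13), the probability that this happens at some step $k$ at which $\Omega_k$ holds is at most $12M\mathsf H^2$. Also, $\mathbb P(\max_kn_k>1/2)\le12\mathsf H^2$.

Outside these two events, $\Omega_k$ implies $B_k=0$ and, for $k<N$, $\bar B_{k+1}\le1/2$. The variable $\mathbf 1_{\mathcal B}+\mathbf 1_{\Omega_N}B_N/Z_N$ then vanishes. It is always at most one, because $\mathcal B$ and $\Omega_N$ are disjoint. This gives the bound $24M\mathsf H^2$.

For the bound with $D$, let $D_k=\prod_{j=k}^{N-1}\|\hat g_j\|_\infty\in[1,D]$. By (13), the process $D_k\bar B_k-D\sum_{j\le k}n_j$ is a supermartingale for the filtration $(\mathcal F_{k-1})_k$, with nonpositive initial value. So $\mathbb E\bar B_\tau\le6D\mathsf H^2$ for every stopping time $\tau\le N$ of that filtration. It follows that
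$$\mathbb P(\mathcal B)\le12D\mathsf H^2,\qquad\mathbb E[\mathbf 1_{\Omega_N}B_N/Z_N]\le2\,\mathbb E\bar B_N\le12D\mathsf H^2 .$$
This proves (15).

**Control of the good particles.** Let $f_k=K_{k:N}\bar\psi$. Since $K_0f_0=\pi^\star[\bar\psi]=0$,
$$\tilde\gamma_N^M[\bar\psi]=\sum_{k=0}^N\big(\tilde\gamma_k^M[f_k]-\tilde\gamma_{k-1}^M[\tilde K_kf_k]\big)+\sum_{k=0}^N\tilde\gamma_{k-1}^M\big[(\tilde K_k-K_k)f_k\big].$$
By (11), the second sum has $L_1$ norm at most $7\sum_k\Gamma_k\mathsf H_k$.

On $\Omega_N$, we may multiply term $k$ of the first sum by $\mathbf 1_{\Omega_k}$. The resulting terms are martingale differences, with second moments at most
$$M^{-1}\,\mathbb E\big[\mathbf 1_{\Omega_k}Z_k\,\tilde\gamma_k^M[f_k^2]\big]\le2\mathrm e\,\Gamma_k^2/M .$$

On $\Omega_N$ we have $|\phi_N^M[\bar\psi]|\le2|\tilde\gamma_N^M[\bar\psi]|+\operatorname{osc}(\psi)B_N/Z_N$. Elsewhere, $|\phi_N^M[\bar\psi]|\le\operatorname{osc}(\psi)$. Taking expectations and using (14), (15) and $2\sqrt{2\mathrm e}<5$ gives (1). ∎

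## Appendix D. Proof of Theorem 3.4

Assume $\|\psi\|_{V,\infty}\le1$. Keep the conventions of Appendix C, and let $\hat\gamma_k=\hat K_0\cdots\hat K_k$. By linear growth, one Euler step multiplies $(1+V)^q$ by at most $\mathrm e^{C_q\Delta_n}$ in expectation. Hence, uniformly in $J$,
$$\hat Q_k(1+V)^q\le C_q(1+V)^q,\qquad q\ge1.\tag{16}$$

**The normalizer.** Let $\hat{\mathbb P}$ be the law of the Euler chain started from $\pi_\infty$. Let $\mathbb W$ be the law of the same chain with zero drift. Linear growth gives $\mathrm{KL}(\mathbb W\|\hat{\mathbb P})\le C$.

Under $\mathbb W$, the law of the positions $x_k$ at the selection times does not depend on $J$. So there is $\eta>0$, independent of $J$, such that the event $E=\{\prod_k\hat g_k(x_k)\ge\eta\}$ satisfies $\mathbb W(E)\ge1/2$. The inequality
$$\mathrm{KL}(\mathbb W\|\hat{\mathbb P})\ge\mathbb W(E)\log\frac1{\hat{\mathbb P}(E)}-\log2$$
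then bounds $\hat{\mathbb P}(E)$ from below. Thus $\hat\gamma_N[1]\ge z$ for a constant $z>0$.

**Approximation bias.** We have $\hat\gamma_N-\pi^\star=\sum_{k=0}^N\phi_{k-1}(\hat K_k-K_k)\hat K_{k:N}$. For $k\ge1$,
$$\phi_{k-1}(\hat K_k-K_k)=\big((\hat g_{k-1}-g_{k-1})\phi_{k-1}\big)\hat Q_k+\nu_k(\hat Q_k-Q_k).$$
All the $\phi_k$ and $\nu_k$ have finite fourth moments, since each is at most $D$ times a forward marginal. By (16) and Cauchy–Schwarz, the first term has $V$-norm at most $C\varepsilon_k^{\rm pot}$. The second has $V$-norm at most $C\mathsf H_k^{\rm SGM}$, because
$$\|\mu-\mu'\|_V\le d_{\rm H}(\mu,\mu')\big(2(\mu+\mu')[(1+V)^2]\big)^{1/2}.$$
Let $\hat\phi=\hat\gamma_N/\hat\gamma_N[1]$. Since $\hat\phi[\bar\psi]=(\hat\gamma_N-\pi^\star)[\bar\psi]/\hat\gamma_N[1]$,
$$|\hat\phi[\psi]-\pi^\star[\psi]|\le C\Big(\|p_U-\pi_\infty\|_V+\sum_{k=1}^N(\varepsilon_k^{\rm pot}+\mathsf H_k^{\rm SGM})\Big).$$
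Proposition 3.1 and $\bar\Delta_k\le\|\beta\|_\infty h$ give the stated rates $\mathsf r(h)$.

**Monte Carlo error.** Let $\hat\gamma_k^M=Z_k\phi_k^M$. We use the classical martingale decomposition (Del Moral, 2004)
$$\hat\gamma_N^M[f]-\hat\gamma_N[f]=\sum_{k=0}^N\big(\hat\gamma_k^M-\hat\gamma_{k-1}^M\hat K_k\big)[\hat K_{k:N}f].$$
Suppose that $|f|\le C(1+V)$. By the conditional Marcinkiewicz–Zygmund inequality, the bound $Z_k\le D$ and (16), term $k$ has $2p$-th moment at most
$$CM^{-p}D^{2p-1}\,\hat\gamma_k\big[|\hat K_{k:N}f|^{2p}\big]\le CM^{-p}.$$
Taking $f=\psi-\hat\phi[\psi]$, for which $\hat\gamma_N[f]=0$, gives $\|\phi_N^M[f]\mathbf 1_{Z_N\ge z/2}\|_p\le C/\sqrt M$.

Applied to the function $1$, the decomposition consists of at most $(N+1)M$ martingale increments bounded by $D/M$. Azuma's inequality gives $\mathbb P(Z_N<z/2)\le\mathrm e^{-M/C}$. Bounding each selection probability by one and using (16) gives $\mathbb E\phi_N^M[(1+V)^{2p}]\le CM^N$. By Hölder's inequality,
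$$\|\phi_N^M[f]\mathbf 1_{Z_N<z/2}\|_p\le C\big(M^N\mathrm e^{-M/C}\big)^{1/(2p)}\le C/\sqrt M .$$
Adding the bias and the Monte Carlo error proves the theorem. ∎

## Appendix E. Proof of Proposition 3.5

**(a)** On $\{0,1\}$, let $g_k(x)=\hat g_k(x)=1+x$, $\phi_0=Q_k(x,\cdot)=\delta_0$ and $\hat Q_k(x,\cdot)=\delta_x$. Let $\pi_\infty(\{1\})=\vartheta$ and $\psi(x)=x$. Then $\mathsf H_k=0$ for $k\ge1$, and $\mathsf H_0^2=2-2\sqrt{1-\vartheta}$. The values of $c$, $D$ and $\Gamma_k$ are immediate.

Put $y_k=\phi_k^M[\psi]$. Given $y_k$, the variable $My_{k+1}$ is binomial with success probability $2y_k/(1+y_k)$. This probability lies between $\max\{y_k,2y_k-2y_k^2\}$ and $2y_k$. So $\mathbb Ey_k$ is nondecreasing and at most $2^k\vartheta$, and
$$\mathbb Ey_{k+1}^2\le4\,\mathbb Ey_k^2+2\,\mathbb Ey_k/M .$$
Let $w=\vartheta+2/M$. Summing this recursion gives $\mathbb Ey_k^2\le4^k\vartheta w$. Summing $\mathbb Ey_{k+1}\ge2\,\mathbb Ey_k-2\,\mathbb Ey_k^2$ then gives $\mathbb Ey_k\ge2^k\vartheta(1-2^kw)$.

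Take the largest $k\in\{0,\dots,N\}$ with $2^kw\le1/2$. If there is none, use $\mathbb Ey_N\ge\vartheta$. In both cases,
$$\mathbb Ey_N\ge\min\Big\{\frac{2^N\vartheta}2,\frac{\vartheta}{8w}\Big\}\ge\frac1{24}\min\{1,\vartheta M,\vartheta D\}.$$

**(b)** Take $\alpha=1$, $\beta\equiv1$, $T=N$ and $\pi_{\rm data}=\pi_\infty=\mathcal N(0,1)$. Let $R=\sqrt{N/6}$, $\mathcal R=[R,2R]$ and $\mathcal R'=[5R/4,7R/4]$. Set
$$g_k=\hat g_k\propto1+\mathbf 1_{\mathcal R'},\qquad\hat s_n(x)=-x+\tfrac34R\,\mathbf 1_{\mathcal R}(x),\qquad\psi=\mathbf 1_{\mathcal R'}.$$
The learned model thus has a spurious mode at $3R/2$.

*The ideal flow.* Started in $\mathcal R'$, the exact chain at any later selection time is Gaussian, with mean at most $7R/(4\mathrm e)$ and variance at most one. For large $N$, it returns to $\mathcal R'$ with probability at most $N\mathrm e^{-R^2/6}\le1/8$. From any starting point, the number $\mathsf n$ of visits to $\mathcal R'$ therefore satisfies $\mathbb P(\mathsf n\ge i)\le8^{1-i}$. Hence $\|2^{\mathsf n}\|_2\le\sqrt7<3$.

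Products of the normalized potentials are at most $2^{\mathsf n}$, so $c\le3$. By Cauchy–Schwarz, at every level the guided exact dynamics puts mass at most $3\mathrm e^{-R^2/4}$ on $\mathcal R$, and has second moment at most $3\sqrt3$. Consequently
$$(\varepsilon_k^{\rm score})^2\le2R^2\mathrm e^{-R^2/4},\qquad\pi^\star[\psi]\le3\mathrm e^{-R^2/4},\qquad\mathfrak d\le CN .$$
For $J\ge N^4$, Proposition 3.1(i) with $u_*=1$ gives $\mathsf H\le CN^{-2}$. At $M=N^2$, the bound (1) is then $O(N^{-1/2})$.

*The implemented flow.* Start a block in $\mathcal R'$. While the Euler chain stays in $\mathcal R$, its displacement from $3R/2$ is $(1-1/J)^n(y+\mathsf m_n)$. Here $|y|\le R/4$, and $\mathsf m$ is a centered martingale with variance at most $32$. For large $R$, Kolmogorov's inequality gives $\max_{n\le J}|\mathsf m_n|\le R/4$ with probability at least $0.9$. On that event the chain stays in $\mathcal R$ and ends in $\mathcal R'$.

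The mass $y_k$ of $\mathcal R'$ under the infinite-particle flow thus satisfies
$$y_{k+1}\ge\frac{1.8\,y_k}{1+y_k}\ge\min\{1.2\,y_k,\,0.6\},\qquad y_0\ge\mathrm e^{-R^2}.$$
Since $1.2^N\ge\mathrm e^{R^2}$, we get $y_N\ge0.6$. By Appendix D, $\phi_N^M[\psi]\to y_N$ in $L_1$ as $M\to\infty$, which proves the claim.

**(c)** The variance $v_n$ of the Euler chain satisfies $v_0=1$ and
$$v_{n+1}-1=(1-\Delta_n)^2(v_n-1)+\Delta_n^2 .$$
Since $1-\Delta_n\ge\mathrm e^{-2\Delta_n}$, we get $v_{NJ}-1\ge\mathrm e^{-4U}\sum_n\Delta_n^2\ge\mathrm e^{-4U}U^2/(NJ)$. With constant potentials, each particle has the law of this chain.

**(d)** Let $\varphi$ be the standard Gaussian density. Let $\chi:\mathbb R\to[0,1]$ be smooth, nonzero and supported in $[-1,1]$. For frequencies with $\omega_1\ge2$ and $\omega_{j+1}\ge\omega_j^2$, put
$$p_0(x)\propto\varphi(x)\Big(1+\sum_{j\ge1}\omega_j^{-1}\chi(x-3j)\cos(\omega_jx)\Big).$$
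The bracket is smooth, lies in $[1/2,3/2]$ and has a bounded derivative. So $s_0(x)=-x+O(1)$, and Assumption 2.2 holds.

Integrate the right side against $\psi_j(x)=\cos(\omega_jx)$, and let $\omega_j\to\infty$ with the earlier frequencies fixed. Term $j$ contributes $(c_j+o(1))/\omega_j$, where $c_j=\frac12\int\varphi(x)\chi(x-3j)\,dx>0$. The Gaussian and the earlier terms are Schwartz functions and contribute $o(1/\omega_j)$. The later terms contribute at most $\omega_j^{-2}$ in absolute value. Choosing the frequencies inductively large enough gives
$$\pi_{\rm data}[\psi_j]\ge\frac1{\omega_j\log\omega_j}.$$

The last Euler step adds independent $\mathcal N(0,2u(h))$ noise. Whatever the learned score, therefore, $|\mathbb E\phi_N^M[\psi_j]|\le\exp(-u(h)\omega_j^2)$. For large $j$, choose the largest $J$ with $u(h)\omega_j^2\ge2\log\omega_j$. Then $h^\kappa\asymp\omega_j^{-2}\log\omega_j$, and the error is at least
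$$\frac1{\omega_j\log\omega_j}-\frac1{\omega_j^2}\ge C^{-1}h^{\kappa/2}\log^{-3/2}(1/h).\qquad∎$$
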